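# Non-Stationary Restless Multi-Armed Bandits: The Price of Not Knowing the Future

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for non-stationary restless multi-armed bandits (RMABs) are usually designed and evaluated by freezing the current model and solving a stationary problem. We determine how much true total reward is lost by relying on the current model. Consider $N$ heterogeneous, uniformly mixing arms with a hard activation budget, horizon $T$ and variation budget $B$. Up to an additive $O(\sqrt N\,T+N)$, the minimax regret of a policy that sees the current model, against the optimal policy that knows all future models, is

$$\Theta\Big(\frac B\sigma\log\Big(1+\sigma\sqrt{NT/B}\Big)\Big),$$

where $\sigma$ is the margin in Whittle's indexability condition. This rate is $B\log(NT/B)$ for a constant margin and $\sqrt{NBT}$ without one. A polynomial-time policy attains it, and the same quantity bounds the error of the frozen benchmark. In contrast, recomputing the exact Whittle policy at every step can lose $\Omega(NT)$ under arbitrarily small drift. For identical arms with unknown dynamics, the same formula gives the minimax learning rate in the many-arm limit.

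## 1 Introduction

An RMAB shares a limited number of activations among $N$ arms, each of which is a Markov decision process (MDP). In applications such as health outreach and scheduling, the number of arms is large and their dynamics drift over time.

The usual response to drift is to treat each *snapshot* of the model as if it would last forever. Hung, Hsieh and Wang [1] define regret by fixing the transitions, the policy and the Lagrange multiplier at their current values. They list the resulting approximation gap, and their assumption of a bounded multiplier, as limitations. Snapshot benchmarks are also standard for non-stationary average-reward MDPs [2, 3].

For one uniformly mixing MDP, freezing costs only $O(B)$, because the optimal bias function is Lipschitz in the model. An activation budget breaks this argument. The solution of a snapshot consists of a distribution of the arms and a price for activation, and either can jump under an arbitrarily small perturbation. Following a jump naively can cost order $N$. This leads to the question:

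> *How much reward must be lost in a drifting restless bandit by a controller that knows the present model but not the future ones?*

We answer this question up to constant factors in the many-arm regime. The answer depends on how robustly the arms are indexable. Indexability is known to be unnecessary for asymptotic optimality in stationary problems [8, 9]. Under drift, its margin determines the best rate that *any* policy can guarantee.

The analysis rests on three ideas:

- **The population and the price cannot both jump.** With margin $\sigma$, the product of their displacements is at most of order $1/\sigma$ times the drift.
- **Each can be moved at almost no cost.** We move the population by mixing two detours, one that overspends the budget and one that underspends it. Their schedules make the budget errors cancel at every step. We move the price along a logistic curve.
- **A cheap move must start slowly.** In some indexable instances, a change of allocation can grow for free only at a bounded exponential rate. A policy that knows the future starts early, and other policies cannot. This forces the logarithm in the rate.

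The upper bound requires no global attractor, non-degeneracy, lower bound on transition probabilities or assumed bound on the multiplier. Its constants do not depend on the number of states.

## 2 Related Work

**Offline RMABs.** Whittle [5] introduced the relaxation and the index policy. Weber and Weiss [6] proved asymptotic optimality under a global attractor condition. Later work removed indexability [7] and the attractor condition [8, 9], with a loss of $O(\sqrt N)$ per step in [8, 9]. We use the virtual arms of Hong et al. [8], and our identity (2) is the rotated-cost identity used by Gast and Narasimha [9]. Finite-horizon relaxations handle time-varying models that are known in advance [10]. Ghosh et al. [11] show that the Whittle policy can fail for stationary finite-horizon and discounted objectives. In our counterexample it is asymptotically optimal in every snapshot, and the failure comes from drift.

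**Non-stationary MDPs.** Dynamic regret under a variation budget is studied in [2, 3, 4]. The closest result is due to Cheung, Simchi-Levi and Zhu [2]. They bound the optimal total reward by the sum of the snapshot gains plus a term of order $\sqrt{BT}$, with factors depending on the diameter. Zhang, Nakahira and Qu [12] show that regret decays exponentially in the length of a forecast, at a rate set by an ergodicity coefficient. For the joint MDP of an RMAB, both parameters can be exponentially bad in $N$. Our bound on the benchmark error is two-sided, uses only single-arm parameters, and is nearly linear in $B$ under a margin. The mechanism of our lower bound resembles the need for preview in controlling non-minimum-phase systems [13].

**Non-stationary RMABs.** Hung et al. [1] state a bound of order $T^{3/4}$ for their proxy. Shisher et al. [14] obtain order $T^{2/3}$ for an episodic Lagrangian regret. Li et al. [15] compare with an oracle that restarts a stationary algorithm at the change points. We instead compare the reward actually collected with that of the best budget-feasible policy for the whole sequence of models.

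## 3 Problem Statement

### 3.1 Non-Stationary Restless Bandits

There are $N$ arms with a finite state space $\mathcal S$, actions $\{0,1\}$ and independent initial states. At each time $t\in[T]$ the controller observes all states and activates at most $K\le N$ arms. Arm $i$ earns $r_{t,i}(s,a)\in[0,1]$ and moves according to $P_{t,i}(\cdot\mid s,a)$, independently of the other arms. The snapshots $M_t=(r_{t,i},P_{t,i})_i$ are fixed in advance.

**Variation budget.** For two snapshots let

$$d(M,M')=\sum_i d_i,\qquad d_i=\max_{s,a}\Big(|r_i(s,a)-r_i'(s,a)|+\|P_i(\cdot\mid s,a)-P_i'(\cdot\mid s,a)\|_1\Big).$$

We assume $\sum_{t<T}d(M_t,M_{t+1})\le B$, where $0<B\le 3NT$.

**Assumption 3.1 (mixing).** For some $\beta\in(0,1)$ and all $t,i,s,a,s',a'$,
$$\|P_{t,i}(\cdot\mid s,a)-P_{t,i}(\cdot\mid s',a')\|_1\le2\beta .$$

Write $H=1/(1-\beta)$. Unless stated otherwise, $\lesssim$ and $O(\cdot)$ hide factors depending only on $\beta$, and $c\in(0,1]$ denotes a constant depending only on $\beta$.

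**Indexability.** Fix a snapshot and a price $\lambda\in\mathbb R$. The Bellman equation of arm $i$ is

$$g_{\lambda,i}+h_{\lambda,i}(s)=\max_aQ_{\lambda,i}(s,a),\qquad Q_{\lambda,i}(s,a)=r_i(s,a)-\lambda a+\sum_{s'}P_i(s'\mid s,a)h_{\lambda,i}(s').$$

Define the *gap* $\Gamma_{\lambda,i}(s,a)=\max_{a'}Q_{\lambda,i}(s,a')-Q_{\lambda,i}(s,a)$ and the *advantage* $\mathrm{Adv}_{\lambda,i}(s)=Q_{\lambda,i}(s,1)-Q_{\lambda,i}(s,0)$.

**Assumption 3.2 (margin $\sigma\in(0,1]$).** In every snapshot, every state of every arm has an index $W_i(s)$ such that

$$\mathrm{Adv}_{\lambda,i}(s)\ge\sigma(W_i(s)-\lambda)\ \text{ for }\lambda\le W_i(s),\qquad \mathrm{Adv}_{\lambda,i}(s)\le-\sigma(\lambda-W_i(s))\ \text{ for }\lambda\ge W_i(s).$$

By convention, *margin $0$ means that nothing is assumed*, not even indexability. Margin $\sigma$ holds, for example, if the advantage has slope at most $-\sigma$, which is a lower bound on the marginal work of [16]. Ties between indices are allowed.

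### 3.2 Optimal Policy and Regret

Let $V^\pi$ be the expected total reward of a policy $\pi$ over $T$ steps. Let $\mathrm{OPT}$ be its maximum over budget-feasible policies that know $M_1,\dots,M_T$. A policy is *causal* if at time $t$ it knows only $M_1,\dots,M_t$ and the observed history. Its regret is

$$\mathrm{Reg}(T)=\mathrm{OPT}-V^\pi .$$

**Occupancies.** Add $K$ dummy arms with one state and zero reward. They have margin 1 and absorb unused budget, so we may treat the budget as an equality.

An *occupancy* $y=(y_i)$ lists one distribution on state–action pairs for each arm. Write $x(y)$ for its state marginals, $yP$ for the next-state laws, and $A(y)=\sum_{i,s}y_i(s,1)$ for its *load*. Inner products and $\ell_1$ norms $\|\cdot\|$ are summed over arms.

A *rule* maps the state of each arm to a random action. The rule of $y$ is its conditional action law, chosen freely at states of mass zero. A rule is *$\lambda$-greedy* if it uses only actions with $\Gamma_\lambda=0$. An occupancy is *stationary* if $x(y)=yP$, and a sequence $(z_t)$ is a *flow* if $x(z_{t+1})=z_tP$.

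**The frozen benchmark.** Whittle's relaxation of a snapshot and its dual function are

$$\rho(M)=\max\{\langle r,y\rangle: y\text{ stationary},\ A(y)=K\},\qquad G(\lambda)=K\lambda+\sum_ig_{\lambda,i}. \tag{1}$$

An *optimal pair* $(y^*,\lambda)$ consists of a maximizer in (1) and a minimizer of $G$ lying in $[-H,H]$. One always exists, and $G(\lambda)=\rho(M)$ (Lemma A.1). The frozen benchmark is $\mathrm{FR}=\sum_t\rho(M_t)$.

Averaging the Bellman equations gives, for every occupancy $z$ and every $\lambda$,

$$\langle r,z\rangle=G(\lambda)+\lambda(A(z)-K)-\langle\Gamma_\lambda,z\rangle+\langle h_\lambda,x(z)-zP\rangle. \tag{2}$$

In particular, $\langle\Gamma_\lambda,y^*\rangle=0$ for an optimal pair.

## 4 Methodology

The policy reads the model once per block. It plans a route from the previous snapshot's solution to the current one, and makes the arms follow that route.

### 4.1 Planning Between Snapshots

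Split time into blocks of length $L$, the last possibly shorter. Let $M^k$ be the first snapshot of block $k$ and $(y_k,\lambda_k)$ an optimal pair for it. Set $x_k=x(y_k)$ and $x_0=x_1$. The *score* of a flow $z_1,\dots,z_L$ with intended endpoints $x,x'$ is

$$J(z;x,x')=\sum_{t=1}^L\langle r,z_t\rangle-2H^2\Big(\sum_{t=1}^L|A(z_t)-K|+\|x(z_1)-x\|+\|z_LP-x'\|\Big).$$

Maximizing it is a linear program with $O(LN|\mathcal S|)$ variables.

### 4.2 Tracking the Plan

As in [8], each arm has a virtual copy that starts in the same state. Given the planned occupancy $z_t$, one *tracking step* is as follows.

1. Each virtual arm proposes an action using the rule of $z_t$.
2. The real arms take these actions, except that activations beyond the first $K$ are refused.
3. For each arm, form the maximal coupling of its real and virtual transition laws under $M_t$. Draw the next virtual state from this coupling, conditionally on the observed real transition.

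> **Algorithm 1.** *Input:* block length $L$. For each block $k=1,2,\dots$:
> 1. Observe $M^k$ and solve (1) to obtain $x_k$.
> 2. Find a flow $z$ in $M^k$, of the block's length, that maximizes $J(z;x_{k-1},x_k)$.
> 3. Track $z$ until the block ends.

This policy is causal, always respects the budget, and runs in polynomial time.

## 5 Theoretical Analysis

### 5.1 Main Results

Define

$$\Phi=\frac B\sigma\log\Big(1+\sigma\sqrt{NT/B}\Big),\qquad\text{with }\Phi=\sqrt{NBT}\text{ when }\sigma=0 .$$

**Theorem 5.1 (upper bound).** *Suppose Assumption 3.1 holds and the margin is $\sigma\in[0,1]$. For $L\ge1$ let $\mathcal E=LB+(NT/L)e^{-c\sigma L}+N$. Then Algorithm 1 satisfies*

$$\mathrm{FR}-O(\mathcal E+\sqrt N\,T)\le V^\pi\le\mathrm{OPT}\le\mathrm{FR}+O(\mathcal E).$$

*With $L=\lceil2\Phi/(cB)\rceil$, both $\mathrm{Reg}(T)$ and $|\mathrm{OPT}-\mathrm{FR}|$ are $O(\Phi+\sqrt N\,T+N)$.*

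**Theorem 5.2 (lower bound).** *There are absolute constants $c_0,C,\varepsilon_0>0$ with the following property. For all $N$, $T$, $\sigma\in[0,1]$ and $B\le\varepsilon_0NT$, there is a budget $K$ such that every causal policy has*

$$\mathrm{Reg}(T)\ge c_0\Phi-C(\sqrt N\,T+N)$$

*on some instance with identical twelve-state arms, fixed rewards, $\beta=0.9$, margin $\sigma$ and variation at most $B$. This remains true if the policy also sees the next $\lfloor c_0\Phi/B\rfloor$ snapshots.*

**Remark.** Since $\Phi\gtrsim B$, the bounds match whenever $B$ exceeds a large constant times $\sqrt N\,T+N$. If $\sigma>0$ and $N\ge2$, the choice $L=\lceil\log N/(c\sigma)\rceil$ needs neither $B$ nor $T$ and gives regret $O((B/\sigma)\log N+\sqrt N\,T+N)$.

Theorem 5.1 justifies the frozen *benchmark*. The next result shows that evaluating the *policy* one snapshot at a time can be misleading.

**Theorem 5.3 (failure of the recomputed Whittle policy).** *For every $B>0$ and all sufficiently large $N$ and $T$, with $N$ divisible by 10, there is an instance with identical six-state arms, fixed rewards, $\beta=3/4$, margin 1 and variation at most $B$ such that:*

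1. *In every snapshot, the Whittle policy has a globally attracting mean-field fixed point and is asymptotically optimal.*
2. *The policy that activates the $K$ arms with the largest current indices has regret $\Omega(NT)$.*

*The constant and the thresholds on $N$ and $T$ do not depend on $B$.*

**Corollary 5.4 (unknown dynamics).** *Fix $\beta\ge0.9$, $|\mathcal S|\ge 12$, $p_{\min}\in(0,1/200]$, $\sigma\in[0,1]$ and $\varepsilon\in(0,\varepsilon_0]$. Consider identical arms with at most $|\mathcal S|$ states, known fixed rewards, unknown transitions, $K\ge N^{2/3}$ and $B=\varepsilon NT$. Suppose that an arm acting uniformly at random occupies each of its states with probability at least $p_{\min}$ at all times $t>|\mathcal S|$. As $N,T\to\infty$, the lower and upper limits of the minimax value of $\mathrm{Reg}(T)/(NT)$ are both*

$$\Theta\Big(\frac\varepsilon\sigma\log\Big(1+\frac\sigma{\sqrt\varepsilon}\Big)\Big),$$

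*which is read as $\Theta(\sqrt\varepsilon)$ when $\sigma=0$.*

The proofs are in Appendices D–G.

### 5.2 Proof Sketch

Freezing the model inside each block costs $O(LB)$ in total. Paying $O(N)$ at every block boundary would then give $\sqrt{NBT}$. To do better, we show that the algorithm earns nearly $\mathrm{FR}+Z$ and that no policy earns much more, where

$$Z=\sum_{k\ge2}\langle h_k,x_{k-1}-x_k\rangle$$

and $h_k$ is the bias of $M^k$ at price $\lambda_k$. Single terms of $Z$ can have order $N$, but we show that they almost cancel.

The first step reduces the problem to plans. It allows estimated models, which Corollary 5.4 needs.

**Lemma 5.5.** *Let $(z_t)$ be a deterministic sequence of occupancies, tracked using deterministic snapshots $\hat M_t$ that satisfy Assumption 3.1. The expected reward is at least*

$$\sum_t\langle\hat r_t,z_t\rangle-2H^2\Big(\sum_t|A(z_t)-K|+\sum_{t<T}\|x(z_{t+1})-z_t\hat P_t\|\Big)-O\Big(\sqrt N\,T+N+\sum_td(M_t,\hat M_t)\Big).$$

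The proof is in Appendix A. For the rest of this section, assume $\sigma>0$ and $L\ge1/\sigma$.

### 5.3 The Population and the Price Cannot Both Jump

The following lemma is the only place where the upper bound uses indexability directly.

**Lemma 5.6.** *Fix a snapshot and prices $\lambda,\lambda'\in\mathbb R$. Let $\gamma(z)=\langle\Gamma_\lambda+\Gamma_{\lambda'},z\rangle$. There is a stationary $\bar y$ such that every occupancy $z$ satisfies*

$$|\lambda-\lambda'|\,\|z-\bar y\|\le|\lambda-\lambda'|\,\|x(z)-x(\bar y)\|+\frac4\sigma\gamma(z). \tag{3}$$

*For stationary $y,y'$ we have $|\lambda-\lambda'|\,\|y-\bar y\|\le(4H/\sigma)\gamma(y)$, and hence*

$$|\lambda-\lambda'|\,\|y-y'\|\le\frac{4H}\sigma\big(\gamma(y)+\gamma(y')\big). \tag{4}$$

*Proof.* Assume $\lambda<\lambda'$. Let $\bar y$ be the stationary occupancy of the rule that activates exactly the states with $W_i(s)>(\lambda+\lambda')/2$. By Assumption 3.2, an action that disagrees with this rule has gap at least $\sigma(\lambda'-\lambda)/2$ at one of the two prices. So $z$ puts mass at most $2\gamma(z)/(\sigma(\lambda'-\lambda))$ on such actions.

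Moving that mass to the other action changes $z$ by twice the mass. The result is at distance $\|x(z)-x(\bar y)\|$ from $\bar y$, which proves (3). For stationary $y$, use $\|x(y)-x(\bar y)\|=\|(y-\bar y)P\|\le\beta\|y-\bar y\|$ and rearrange. ∎

### 5.4 Moving the Population and the Price

In the next two lemmas, fix a snapshot with value $\rho$ and optimal pair $(y^*,\lambda)$. Let $x^*=x(y^*)$ and $\eta\ge0$.

**Lemma 5.7.** *Let $y^\circ$ be stationary, with $|A(y^\circ)-K|\le\eta$ and $\langle\Gamma_\lambda,y^\circ\rangle\le\eta$. Then some flow $z$ of length $L$ has*

$$J(z;x(y^\circ),x^*)\ge L\rho+\langle h_\lambda,x(y^\circ)-x^*\rangle-O\big(L\eta+Ne^{-c\sigma L}\big).$$

**Lemma 5.8.** *Let $\lambda'\in[-H,H]$ satisfy $G(\lambda')\le\rho+\eta$. Then every flow $z$ of length $L$ has*

$$\sum_{t=1}^L\langle r,z_t\rangle\le L\rho+\langle h_\lambda,x(z_1)-x^*\rangle-\langle h_{\lambda'},z_LP-x^*\rangle+O\Big(L\eta+Ne^{-c\sigma L}+\sum_{t=1}^L|A(z_t)-K|\Big).$$

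The proofs are in Appendices B and C.

### 5.5 Cancellation of the Boundary Terms

**Lemma 5.9.** $|Z|\lesssim LB+(NT/L)2^{-\sigma L}+N$.

*Proof.* We use the point-removal argument from Young integration [17]. Let $Z_{jk}=\langle h_k,x_j-x_k\rangle$. For $j<k<l$, let $\Delta$ be the variation between the starts of blocks $j$ and $l$. By Lemma A.1(b),

$$|Z_{jk}+Z_{kl}-Z_{jl}|=|\langle h_k-h_l,x_j-x_k\rangle|\lesssim\Delta+|\lambda_k-\lambda_l|\,\|y_j-y_k\| .$$

Let $\hat y$ be the stationary occupancy in $M^k$ of the rule of $y_j$. By Lemma A.1(d) and (2), $\|\hat y-y_j\|\lesssim\Delta$, and both $\hat y$ and $y_k$ have total gap $O(\Delta)$ in $M^k$ at both prices $\lambda_k$ and $\lambda_l$. By (4), the displayed quantity is $O(\Delta/\sigma)$.

Now merge consecutive terms of $Z=\sum_kZ_{k-1,k}$ in pairs. The pairs cover disjoint time intervals, so the sum changes by $O(B/\sigma)$. Repeat this $\lceil\sigma L\rceil$ times, for a total change of $O(LB)$. At most $(T/L)2^{-\sigma L}+1$ terms remain, and each is $O(N)$. ∎

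## 6 Limitations

The bounds contain the additive term $\sqrt N\,T+N$ and do not identify the regret when $\Phi$ is smaller than this. We assume one-step mixing and do not optimize the dependence on $\beta$. The lower bound is a worst-case statement, with $K$ proportional to $N$. The optimal block length depends on $B$ and $\sigma$. Corollary 5.4 relies on the arms sharing their dynamics, and its finite-$N$ error is not optimized.

## 7 Conclusion

For a large restless bandit, the price of not knowing the future is of order $(B/\sigma)\log(1+\sigma\sqrt{NT/B})$. The sum of the stationary relaxations approximates the true optimum to the same accuracy. A policy that is optimal for each snapshot can still lose a constant amount per arm and per step, while planning the passage between snapshots attains the optimal rate.

## References

[1] Y.-H. Hung, P.-C. Hsieh and K. Wang. Non-stationary restless multi-armed bandits with provable guarantee. arXiv:2508.10804, 2025.

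[2] W. C. Cheung, D. Simchi-Levi and R. Zhu. Nonstationary reinforcement learning: The blessing of (more) optimism. *Management Science*, 2023. Conference version in ICML 2020.

[3] C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. COLT, 2021.

[4] R. Ortner, P. Gajane and P. Auer. Variational regret bounds for reinforcement learning. UAI, 2019.

[5] P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 1988.

[6] R. R. Weber and G. Weiss. On an index policy for restless bandits. *Journal of Applied Probability*, 1990.

[7] I. M. Verloop. Asymptotically optimal priority policies for indexable and nonindexable restless bandits. *Annals of Applied Probability*, 2016.

[8] Y. Hong, Q. Xie, Y. Chen and W. Wang. Restless bandits with average reward: Breaking the uniform global attractor assumption. NeurIPS, 2023.

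[9] N. Gast and D. Narasimha. Model predictive control is almost optimal for restless bandits. COLT, 2025.

[10] D. B. Brown and J. E. Smith. Index policies and performance bounds for dynamic selection problems. *Management Science*, 2020.

[11] A. Ghosh, D. Nagaraj, M. Jain and M. Tambe. Indexability is not enough for Whittle: Improved, near-optimal algorithms for restless bandits. arXiv:2211.00112, 2022.

[12] Z. Zhang, Y. Nakahira and G. Qu. Predictive control and regret analysis of non-stationary MDP with look-ahead information. *TMLR*, 2025.

[13] S. Devasia, D. Chen and B. Paden. Nonlinear inversion-based output tracking. *IEEE Transactions on Automatic Control*, 1996.

[14] M. K. C. Shisher, V. Tripathi, M. Chiang and C. G. Brinton. Online learning of Whittle indices for restless bandits with non-stationary transition kernels. arXiv:2506.18186, 2025.

[15] K.-T. Li, C.-C. Lin, P.-C. Hsieh and Y.-C. Huang. A modularized framework for piecewise-stationary restless bandits. AISTATS, 2026.

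[16] J. Niño-Mora. Restless bandits, partial conservation laws and indexability. *Advances in Applied Probability*, 2001.

[17] L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica*, 1936.

[18] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

## A Useful Lemmas

Write $\mathrm{sp}(v)=\max v-\min v$. Biases are only ever paired with differences of distributions, so their additive constants do not matter.

**Lemma A.1.** *Under Assumption 3.1:*

*(a) $\|(y-y')P\|\le\beta\|y-y'\|$. Occupancies with a common rule satisfy $\|y-y'\|=\|x(y)-x(y')\|$. Every rule has a unique stationary occupancy.*

*(b) The Bellman equation has a solution, with $h_{\lambda,i}$ unique up to a constant. Changing the price from $\lambda$ to $\lambda'$ changes $g_{\lambda,i}$, $h_{\lambda,i}$ (in span) and $\Gamma_{\lambda,i}$ by $O(|\lambda-\lambda'|)$. For $|\lambda|\le H$ we have $\mathrm{sp}(h_{\lambda,i})\lesssim1$, and changing the snapshot changes these three quantities by $O(d_i)$.*

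*(c) $\rho(M)=\min_{\lambda\in\mathbb R}G(\lambda)$, and the minimum is attained in $[-H,H]$.*

*(d) Let $(y',\lambda')$ be an optimal pair for $M'$ and let $\Delta=d(M,M')$. Let $\hat y$ be the stationary occupancy in $M$ of the rule of $y'$. With $G$ and $\Gamma$ computed in $M$, the quantities*
$$|\rho(M)-\rho(M')|,\qquad G(\lambda')-\rho(M),\qquad\|\hat y-y'\|,\qquad|A(\hat y)-K|$$
*are all $O(\Delta)$. Moreover, $\langle\Gamma_\lambda,\hat y\rangle\le G(\lambda)-\rho(M)+O(\Delta)$ for $|\lambda|\le H$.*

*Proof.* (a) The first claim is Dobrushin's contraction inequality. The second is immediate, and the third follows from the first two.

(b) The Bellman operator $\mathcal T$ satisfies $\mathrm{sp}(\mathcal Tv-\mathcal Tv')\le\beta\,\mathrm{sp}(v-v')$ [18, Section 6.6]. This gives existence, uniqueness and $\mathrm{sp}(h_{\lambda,i})\le H(1+|\lambda|)$.

Suppose $\mathcal Th=h+g$, $\mathcal T'h'=h'+g'$ and $\|\mathcal Th'-\mathcal T'h'\|_\infty\le e$. Contraction gives $\mathrm{sp}(h-h')\le2He$. Also $|g-g'|\le e$, because $g$ lies between the minimum and maximum of $\mathcal Th'-h'$. Take $e=|\lambda-\lambda'|$ for a change of price and $e=O(d_i)$ for a change of snapshot. The claims for $\Gamma$ follow from its definition.

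(c) We have $G(\lambda)=\max\{\langle r,y\rangle-\lambda(A(y)-K):y\text{ stationary}\}$, so linear programming duality gives the equality. The always-passive rule has bias span at most $H$, so it solves the Bellman equation when $\lambda\ge1+\beta H=H$. Likewise, the always-active rule solves it when $\lambda\le-H$. Hence $G$ is nondecreasing on $[H,\infty)$ and nonincreasing on $(-\infty,-H]$.

(d) By (b), the two dual functions differ by $O(\Delta)$ on $[-H,H]$. With (c), this gives the first two bounds. By (a), $\|\hat y-y'\|\le\beta\|\hat y-y'\|+\Delta$, which gives the next two. Finally $\langle r,\hat y\rangle\ge\rho(M)-O(\Delta)$, so (2) gives the last claim. ∎

**Proof of Lemma 5.5.** First let $\hat M_t=M_t$, and condition on the initial states. Given the past, the virtual arms move independently according to their own transition laws. They are therefore independent Markov chains.

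Let $E_t$ be the distance between their occupancy and $z_t$, and let $e_t=\|x(z_{t+1})-z_tP_t\|$. Lemma A.1(a) gives $E_{t+1}\le\beta E_t+e_t$, so $\sum_tE_t\le H\sum_te_t+O(N)$.

The number of proposed activations has variance at most $N$. So the expected number refused is at most $|A(z_t)-K|+E_t+\sqrt N$. Let $b_t$ be the expected number of arms whose real and virtual state–action pairs differ. The coupling gives

$$b_t\le\beta b_{t-1}+|A(z_t)-K|+E_t+\sqrt N .$$

The expected reward at time $t$ is at least $\langle r_t,z_t\rangle-E_t-b_t$. Summing over $t$ and using $H(1+H)\le2H^2$ proves the claim.

For general $\hat M_t$, the joint law of an arm's next real and virtual states is within total variation $d_i$ of the maximal coupling under $\hat M_t$. For the analysis, give each arm a third copy that follows $\hat P_t$ and the rule of $z_t$ exactly. Let it share the virtual arm's action whenever their states agree, and couple their transitions maximally. The third copies are independent Markov chains, to which the bounds on $E_t$ and on the variance apply.

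The expected number $b'_t$ of third copies that differ from their virtual arms satisfies $b'_{t+1}\le\beta b'_t+d(M_t,\hat M_t)$. The recursion for $b_t$ gains the terms $b'_t+d(M_{t-1},\hat M_{t-1})$, and the reward bound loses a further $b'_t+d(M_t,\hat M_t)$. The extra loss is $O(\sum_td(M_t,\hat M_t))$. ∎

**Remark A.2 (making the rewards fixed).** In Appendices E and F, the only drifting quantity is one reward $r_t(s,a)=\bar r\pm\delta$, with $\bar r\ge1/8\ge\delta$. Apart from a reset, the pair $(s,a)$ leads to a single state $s'$, with probability at least $0.7$.

Add a copy of $s'$ that pays one extra unit under both actions. From $(s,a)$, divert probability $1/8\pm\delta$ from $s'$ to this copy, and set the reward of $(s,a)$ to $\bar r-1/8$. Advantages and resets are unchanged, and the variation doubles. A policy that sees $M_t$ can simulate either instance from the other, and total rewards agree up to $O(N)$. Finally, halve all rewards. This halves indices and regrets and preserves the margin. So it suffices to prove Theorems 5.2 and 5.3 with one drifting reward and one state fewer.

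## B Proof of Lemma 5.7

The maximal score is attained, so by continuity we may assume $\eta>0$. Let $D=\|y^\circ-y^*\|\le4N$ and $C_0=4H/\sigma$. If $D\le4C_0\eta$, the constant flow $y^*$ works, because $D\lesssim L\eta$. Assume from now on that $D>4C_0\eta$, and set

$$m=\frac D{4C_0},\qquad\nu=\frac{8C_0\eta}D .$$

**Step 1: cheap ways to overspend and underspend.** We construct stationary occupancies $y^\pm$ with

$$A(y^\pm)=K\pm m,\qquad\|y^\pm-y^*\|\le D/4,\qquad\langle\Gamma_\lambda,y^\pm\rangle\le2\eta. \tag{5}$$

Let $\mu=\lambda-\nu$, let $y^\mu$ be the stationary occupancy of a $\mu$-greedy rule, and put $m'=A(y^\mu)-K$. By (2), every stationary $y$ satisfies

$$\langle\Gamma_\mu-\Gamma_\lambda,y\rangle=G(\mu)-G(\lambda)-\nu(A(y)-K).$$

Write $\gamma(y)=\langle\Gamma_\lambda+\Gamma_\mu,y\rangle\ge0$. Applying the identity to $y^*$, $y^\mu$ and $y^\circ$ gives

$$\gamma(y^*)=G(\mu)-G(\lambda),\qquad\gamma(y^*)+\gamma(y^\mu)=\nu m',\qquad\gamma(y^\circ)\le2\eta+\nu m'+\nu\eta .$$

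Inequality (4) for $y^\circ$ and $y^*$ now yields

$$\nu D\le C_0(2\eta+\nu\eta+2\nu m')\le\nu D/2+2C_0\nu m',$$

so $m'\ge m$. Inequality (4) for $y^\mu$ and $y^*$ yields $\|y^\mu-y^*\|\le C_0m'$. Hence $y^+=y^*+(m/m')(y^\mu-y^*)$ satisfies (5). The same argument with $\mu=\lambda+\nu$ and $m'=K-A(y^\mu)$ gives $y^-$.

Choose the rules of $y^*$ and $y^\pm$ to be $\lambda$-greedy at states of mass zero. The rule of $y^*$ is then $\lambda$-greedy everywhere. Every action used by the rule of $y^\pm$ is greedy for $\lambda$ or for $\lambda\mp\nu$. By Lemma A.1(b), each such action has $\Gamma_\lambda\lesssim\nu$.

**Step 2: two detours.** Let $\ell=\lceil24C_0H\rceil$, so that $6HD\le\ell m\le7HD$. Define flows $(z^\pm_t)_{t\in\mathbb Z}$ that

- equal $y^\circ$ for $t<0$,
- follow the rule of $y^\pm$ for $0\le t<\ell$,
- follow the rule of $y^*$ for $t\ge\ell$.

By Lemma A.1(a),

$$\|z_t^\pm-y^\pm\|\le2D\beta^t\quad(0\le t<\ell),\qquad\|z_t^\pm-y^*\|\le3D\beta^{t-\ell}\quad(t\ge\ell). \tag{6}$$

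There is no gap from time $\ell$ on. By (5), (6) and $\nu D=8C_0\eta$,

$$\sum_{t\ge0}\langle\Gamma_\lambda,z_t^\pm\rangle\le2\eta\ell+O(\nu D)\lesssim\eta/\sigma. \tag{7}$$

Define the budget errors $f^\pm_t=A(z^\pm_t)-K$ for $t\ge0$, with $f^\pm_t=0$ for $t<0$. Their sums $S^\pm=\sum_tf_t^\pm$ satisfy $\pm S^\pm\ge\ell m-5HD\ge HD$, by (5) and (6).

**Step 3: scheduling the detours.** Let $\kappa=1/(20\ell)$, which is of order $\sigma$. Let $\phi$ be the probability distribution on $\mathbb Z$ with $\phi_\tau\propto e^{-\kappa|\tau-L/2|}$. With $*$ denoting convolution, set

$$p^+=\frac{-f^-*\phi}{S^+-S^-},\qquad p^-=\frac{f^+*\phi}{S^+-S^-}.$$

These two sequences have total sum 1. Since convolution is commutative,

$$f^+*p^++f^-*p^-=0. \tag{8}$$

We check that they are nonnegative. For $t\ge0$ we have $|\phi_{\tau-t}/\phi_\tau-1|\le e^{\kappa t}-1$. Therefore (6) gives

$$\Big|\frac{(f^\pm*\phi)_\tau}{\phi_\tau}-S^\pm\Big|\le\sum_{t\ge0}|f_t^\pm|(e^{\kappa t}-1)\le9HD(e^{\kappa\ell}-1)+3D\Big(\frac{e^{\kappa\ell}}{1-\beta e^\kappa}-H\Big)\le HD .$$

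The last step uses $e^{\kappa\ell}<1.052$ and $1-\beta e^\kappa\ge0.999/H$, which holds because $\ell\ge96H^2$. It follows that $p^\pm_\tau\ge0$ and $p^+_\tau+p^-_\tau\le2\phi_\tau$.

**Step 4: the flow.** Define

$$z_t=\sum_\tau\big(p^+_\tau z^+_{t-\tau}+p^-_\tau z^-_{t-\tau}\big).$$

This is a convex combination of flows, so it is a flow. It has the following properties.

- By (8), only detours that have not yet started contribute to $A(z_t)-K$. Hence $|A(z_t)-K|\le\eta$.
- By (7), $\sum_{t=1}^L\langle\Gamma_\lambda,z_t\rangle\le L\eta+O(\eta/\sigma)\lesssim L\eta$.
- Starting times outside $[1,3L/4]$ have total weight $O(e^{-\kappa L/4})$. Every other detour has marginal $x(y^\circ)$ at time 1. At time $L+1$ its marginal is within $O(De^{-\kappa L/4})$ of $x^*$, by (5), (6), $\beta\le e^{-\kappa}$ and $e^{\kappa\ell}\le2$.

So both endpoint errors are $O(Ne^{-\kappa L/4})$. Summing (2) over $t=1,\dots,L$ proves the lemma. ∎

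## C Proof of Lemma 5.8

Write $X_t=x(z_t)$, $X_{L+1}=z_LP$ and $\gamma_t=\langle\Gamma_\lambda+\Gamma_{\lambda'},z_t\rangle$. Let $\kappa=c'\sigma$, where $c'>0$ depends only on $\beta$ and is small enough that $\beta e^\kappa\le(1+\beta)/2$. Set

$$\theta_0=0,\qquad\theta_t=\frac1{1+e^{-\kappa(t-L/2)}}\quad(1\le t\le L),\qquad\theta_{L+1}=1 .$$

At time $t$, combine (2) at $\lambda$ and at $\lambda'$ with weights $1-\theta_t$ and $\theta_t$. Summing by parts gives

$$\begin{aligned}\sum_{t=1}^L\langle r,z_t\rangle\le{}&L(\rho+\eta)+H\sum_{t=1}^L|A(z_t)-K|+\langle h_\lambda,X_1-x^*\rangle-\langle h_{\lambda'},X_{L+1}-x^*\rangle\\&-\sum_{t=1}^L\theta_t(1-\theta_t)\gamma_t+\sum_{t=1}^{L+1}(\theta_t-\theta_{t-1})\langle h_{\lambda'}-h_\lambda,X_t-x^*\rangle .\end{aligned} \tag{9}$$

It remains to bound the second line. Let $\bar x=x(\bar y)$, with $\bar y$ from Lemma 5.6. By (3) and Lemma A.1(a),

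$$|\lambda-\lambda'|\,\|X_{t+1}-\bar x\|\le\beta\big(|\lambda-\lambda'|\,\|X_t-\bar x\|+4\gamma_t/\sigma\big).$$

By (2), $\langle\Gamma_\lambda+\Gamma_{\lambda'},y^*\rangle\le\eta$, so Lemma 5.6 also gives $|\lambda-\lambda'|\,\|x^*-\bar x\|\lesssim\eta/\sigma$. With Lemma A.1(b), we obtain

$$|\langle h_{\lambda'}-h_\lambda,X_t-x^*\rangle|\lesssim\frac\eta\sigma+N\beta^{t-1}+\frac1\sigma\sum_{1\le\tau<t}\beta^{t-\tau}\gamma_\tau. \tag{10}$$

The term $t=L+1$ in (9) is $O(Ne^{-\kappa L/2})$, since $1-\theta_L\le e^{-\kappa L/2}$. For $t\le L$, we treat the three terms of (10) in turn.

The first contributes $O(\eta/\sigma)=O(L\eta)$. The second contributes $O(Ne^{-\kappa L/2})$, because $\theta_t-\theta_{t-1}\le e^{\kappa(t-L/2)}$.

For the third, the logistic curve satisfies $\theta'=\kappa\theta(1-\theta)$, and $\log(\theta(1-\theta))$ is $\kappa$-Lipschitz. Hence $\theta_t-\theta_{t-1}\le\kappa e^{\kappa(t-\tau)}\theta_\tau(1-\theta_\tau)$ for $1\le\tau<t\le L$. The third term therefore contributes at most

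$$O\Big(\frac\kappa\sigma\Big)\sum_{\tau=1}^L\theta_\tau(1-\theta_\tau)\gamma_\tau\sum_{j\ge1}(\beta e^\kappa)^j .$$

For small enough $c'$, the negative sum in (9) absorbs it. ∎

## D Proof of Theorem 5.1

Let $B_k$ be the sum of $d(M_t,M_{t+1})$ over times $t$ in block $k$. Every snapshot in block $k$, and also $M^{k+1}$, is within $B_k$ of $M^k$. By Lemma A.1(d), replacing each $\rho(M_t)$ by $\rho(M^k)$ changes $\mathrm{FR}$ by $O(LB)$. We first assume $\sigma L\ge1$.

**Reward of the algorithm.** Concatenate the plans of the blocks. Passing from $M^k$ to $M_t$ changes each reward and each flow error by at most $B_k$. At a block boundary, the remaining flow error is at most the sum of the two endpoint errors charged in the scores. Lemma 5.5 thus gives

$$V^\pi\ge\sum_kJ_k-O(LB+\sqrt N\,T+N),$$

where $J_k$ is the maximal score in block $k$.

For a complete block $k\ge2$, let $y^\circ$ be the stationary occupancy in $M^k$ of the rule of $y_{k-1}$. By Lemma A.1(d), it is within $O(B_{k-1})$ of $y_{k-1}$, and Lemma 5.7 applies with $\eta=O(B_{k-1})$. Hence

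$$J_k\ge L\rho(M^k)+\langle h_k,x_{k-1}-x_k\rangle-O(LB_{k-1}+Ne^{-c\sigma L}).$$

In the first and last blocks, the constant flow $y_k$ loses $O(N)$. Summing gives $V^\pi\ge\mathrm{FR}+Z-O(\mathcal E+\sqrt N\,T)$.

**Reward of the optimal policy.** Let $z_t$ be the occupancy of an optimal policy at time $t$, with dummy arms filling the budget. Then $A(z_t)=K$ and $x(z_{t+1})=z_tP_t$. Let $Y_k$ be its state marginal at the start of block $k$.

In block $k$, take the flow in $M^k$ that starts from $Y_k$ and uses the rules of the $z_t$. By Lemma A.1(a), it stays within $HB_k$ of $(z_t)$. For every block but the last, apply Lemma 5.8 to this flow with $\lambda'=\lambda_{k+1}$ and $\eta=O(B_k)$. Use Lemma A.1(b) to replace the bias of $M^k$ at $\lambda_{k+1}$ by $h_{k+1}$. The reward in the block is then at most

$$L\rho(M^k)+\langle h_k,Y_k-x_k\rangle-\langle h_{k+1},Y_{k+1}-x_{k+1}\rangle+\langle h_{k+1},x_k-x_{k+1}\rangle+O(LB_k+Ne^{-c\sigma L}).$$

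In the last block, sum (2) at the constant price $\lambda_k$, at a cost of $O(LB_k+N)$. The terms containing $Y_k$ telescope, so $\mathrm{OPT}\le\mathrm{FR}+Z+O(\mathcal E)$. Lemma 5.9 gives $|Z|\lesssim\mathcal E$, after decreasing $c$ if necessary.

**Short blocks.** If $\sigma L<1$, which includes $\sigma=0$, use the constant flow and the constant price in every block. This costs $O(LB+NT/L+N)=O(\mathcal E)$ and does not use indexability.

**Choice of $L$.** The quantity $\Phi$ is nonincreasing in $\sigma$ and $B\le3NT$, so $B\lesssim\Phi$. For $L=\lceil2\Phi/(cB)\rceil$ we therefore have $LB\lesssim\Phi$. If $\sigma=0$, then $NT/L\le\Phi$. Otherwise, with $s=\sigma\sqrt{NT/B}$,

$$\frac{NT}Le^{-c\sigma L}\le\frac B\sigma\cdot\frac{s^2}{(1+s)^2\log(1+s)}\le\Phi,$$

because $s/(1+s)\le\log(1+s)$. ∎

## E Proof of Theorem 5.2

All constants in this appendix are absolute. Let $\varepsilon=B/(NT)$. We may assume $\sigma\ge C_3\sqrt\varepsilon$ for a large constant $C_3$. Otherwise we use the larger margin $C_3\sqrt\varepsilon$, which is at most 1 if $\varepsilon_0=C_3^{-2}$. For that margin the bound has order $\sqrt{NBT}\ge\Phi$.

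**Step 1: the arm.** Let $\psi(u)=(1-2u+2u^5)/(1-u)$. On $[0.7,0.9]$, the function $(1-u)^2\psi'(u)$ has derivative $40u^3(1-u)>0$, and it exceeds $0.05$ at $u=0.7$. So $\psi'$ lies between two positive constants there. Also $\psi(0.7)<-1/5$ and $\psi(0.9)>1$. We can therefore choose $q<p$ in $[0.7,0.9]$ with

$$\psi(p)=\sigma,\qquad\psi(q)=-\sigma/5 .$$

The ratio $\zeta=q/p$ satisfies $\zeta\ge7/9$ and $1-\zeta=\Theta(\sigma)$.

The states are a hub $o$ and the pairs $(b,j)$ with $b\in\{0,1\}$ and $j\in\{1,\dots,5\}$. From any state, the arm resets to $o$ with probability $1-p$. Otherwise it moves from $o$ to $(a,1)$, where $a$ is its action, or from $(b,j)$ to $(b,\min\{j+1,5\})$. Assumption 3.1 holds with $\beta=0.9$.

The *prescribed action* in $(b,j)$ is $1-b$ for $j\le4$ and $b$ for $j=5$. It earns 1, and the other action earns 0. At the hub, the active action earns $1/2$ and the passive action earns $1/2+\delta\xi_t$, where $\xi_t\in\{-1,1\}$.

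Outside the hub, the advantage is $\pm1-\lambda$. The best one-step payoff at price $\lambda$ is $\max\{1,-\lambda\}$ if the passive action is prescribed and $\max\{1-\lambda,0\}$ otherwise. The difference of these is $[\lambda]$, the projection of $\lambda$ onto $[-1,1]$. Hence

$$\mathrm{Adv}_\lambda(o)=-\delta\xi_t-\lambda+\Big(\sum_{k=1}^4p^k-\sum_{k\ge5}p^k\Big)[\lambda]=-\delta\xi_t-\lambda+(1-\sigma)[\lambda].$$

Its slope is at most $-\sigma$, so the arm has margin $\sigma$.

Start each arm in the stationary law of the rule that activates the hub and takes the prescribed actions. That rule is active with probability $\alpha=1-p+p^5$. Set $K=\lceil\alpha N\rceil$.

**Step 2: the drift.** Set

$$n=\Big\lfloor\frac{\log(\sigma^2/\varepsilon)}{C_2\sigma}\Big\rfloor,\qquad R=\lceil1000\,\zeta^{-3n}\rceil,\qquad\delta=\frac{\varepsilon Rn}4 .$$

Choose $C_2$ so that $R^2n\sigma\le e^{C_2n\sigma}$ whenever $n\sigma\ge1$. Then choose $C_3$ large enough that $n\sigma$ exceeds every constant needed below. In particular, $n\sigma\ge1$ and $n(1-\zeta)\ge1$. These choices give

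$$\delta\le\sigma/R,\qquad\delta n\lesssim1,\qquad nB\gtrsim\Phi .$$

Divide the integers into intervals $I_m=\{(m-1)n+1,\dots,mn\}$, and collect $I_1,I_2,\dots$ into groups of $R$ consecutive intervals. For each group contained in $[T]$, independently draw a uniform number from $\{1,\dots,2R\}$. If it is at most $R$, call the corresponding interval of the group a *pulse*. Set $\xi_t=1$ on pulses and $\xi_t=-1$ elsewhere.

The variation is always at most $4\delta NT/(Rn)=B$. Given the status of all earlier intervals, an interval is a pulse with probability at most $1/R$.

**Step 3: a constraint on every policy.** Condition on $\xi$. Let $u_t$ be the expected number of passive arms at the hub, and $v_t$ the expected number of arms that violate a prescription. Set both to zero for $t\le0$. The probability of being at the hub is always $1-p$, so the total reward is

$$V_0+\sum_{t=1}^T(\delta\xi_tu_t-v_t),\qquad V_0=NT(1+p)/2. \tag{11}$$

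Define $w_0=1$, $w_k=-p^k$ for $1\le k\le4$, and $w_k=p^k$ for $k\ge5$. Then $\sum_kw_k=\sigma$ and $\sum_kw_k\zeta^k=-\sigma/5$. The expected number of arms that are active at the hub or prescribed to be active is $\alpha N-(w*u)_t$. The budget therefore implies

$$(w*u)_t\ge-v_t-1 .$$

Fix an integer $t_0\le T$. Multiply this inequality by $\zeta^{t-t_0}$ and sum over $\max\{t_0,1\}\le t\le T$. For $\tau\ge\max\{t_0,1\}$, the coefficient of $u_\tau$ is at most $\zeta^{\tau-t_0}(-\sigma/5+10q^{T+1-\tau})$. For $\tau<t_0$ it is at most $10p^{t_0-\tau}$. Using $u_\tau\le N$, we obtain

$$\frac\sigma5\sum_{t=t_0}^T\zeta^{t-t_0}u_t\le10\sum_{\tau<t_0}p^{t_0-\tau}u_\tau+\sum_{t=\max\{t_0,1\}}^T\zeta^{t-t_0}(v_t+1)+100N\zeta^{T+1-t_0}. \tag{12}$$

**Step 4: a policy with a short forecast gains almost nothing.** Suppose the policy sees at most $n$ future snapshots. For $t_0\in I_{m-2}$, the values $u_\tau$ with $\tau<t_0$ depend only on the status of intervals before $I_m$.

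Multiply (12) by the indicator that $I_m$ is a pulse, and take expectations over $\xi$. The first term on the right gains a factor of at most $1/R$. In the other terms, bound the indicator by 1. On the left, keep only the times $t\in I_m$, for which $\zeta^{t-t_0}\ge\zeta^{3n}$.

Average over $t_0\in I_{m-2}$ and sum over the intervals $I_m\subseteq[T]$. Each $t_0$ appears at most once, so

$$\frac\sigma5\zeta^{3n}\,\mathbb E\sum_{t:\xi_t=1}u_t\le\frac{100}{nR}\,\mathbb E\sum_tu_t+\frac{\mathbb E\sum_tv_t+T+100N}{n(1-\zeta)} .$$

Since $n\sigma\ge1$, $n(1-\zeta)\ge1$ and $R\ge1000\zeta^{-3n}$, this implies

$$2\,\mathbb E\sum_{t:\xi_t=1}u_t\le\mathbb E\sum_tu_t+\frac R\sigma\Big(\mathbb E\sum_tv_t+T+N\Big).$$

By (11) and $\delta\le\sigma/R$, the expected reward of the policy is at most $V_0+T+N$.

**Step 5: the optimal policy profits from the pulses.** Choose $\kappa=\Theta(\sigma)$ small enough that $\sum_kp^k(e^{\kappa k}-1)\le\sigma$. Consider the flow on $\mathbb Z$ that takes all prescribed actions and has

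$$u_t=(1-p)N\,e^{-\kappa\,\mathrm{dist}(t,\text{pulses})},$$

with $u_t=0$ if there is no pulse. Since $|u_{t-k}-u_t|\le(e^{\kappa k}-1)u_t$, we have $(w*u)_t\ge0$. So the real arms have load at most $K$, and dummy arms can fill the rest.

Because $n\ge4/\kappa$, the sum $\sum_t\delta\xi_tu_t$ is at least $\delta(1-p)N(n-2/\kappa)\ge\delta Nn/20$ per pulse. The expected number of pulses is at least $T/(2Rn)-1/2$. By Lemma 5.5 and (11),

$$\mathbb E\,\mathrm{OPT}\ge V_0+\frac{\delta NT}{40R}-O(\sqrt N\,T+N)=V_0+\frac{nB}{160}-O(\sqrt N\,T+N).$$

Comparing with Step 4, some realization of $\xi$ has regret at least $nB/160-O(\sqrt N\,T+N)$. Since $n\gtrsim\Phi/B$, applying this with $B/2$ in place of $B$ and using Remark A.2 proves the theorem. ∎

## F Proof of Theorem 5.3

**The arm.** Let $\beta=3/4$ and $K=N/10$. The states are *fast*, *slow*, *delay*, *urgent* and *idle*. With probability $1/4$, an arm resets to fast or slow, chosen uniformly. Otherwise it moves as follows:

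- An activated fast arm becomes urgent.
- An activated slow arm moves to delay.
- An arm in delay becomes urgent.
- Every other arm becomes idle.

Passive rewards are zero. Active rewards are $1/8\pm\delta$ in fast, $7/32$ in slow, $1$ in urgent, and $0$ elsewhere. The sign is $+$ exactly when $t\equiv2\pmod3$. The variation is at most $2\delta NT$, and $\delta>0$ may be arbitrarily small.

Let $\omega(\lambda)=(1-\lambda)^+-(-\lambda)^+$, which is nonincreasing. In the order in which the states were listed, the advantages are

$$\tfrac18\pm\delta-\lambda+\beta\omega(\lambda),\qquad\tfrac7{32}-\lambda+\beta^2\omega(\lambda),\qquad-\lambda,\qquad1-\lambda,\qquad-\lambda .$$

So the margin is 1, and the indices are $1/2\pm4\delta/7$, $1/2$, $0$, $1$ and $0$.

Fix any window of at most eight steps after time 1. By Hoeffding's inequality, the following holds with probability $1-o(1)$ as $N\to\infty$, uniformly over the window's position and the earlier history. Fast and slow each hold more than $K$ arms throughout the window, and every count is within $o(N)$ of its one-step conditional mean.

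On this event, let $U_t$ be the number of urgent arms. The policy serves them first and spends the remaining $u_t=(K-U_t)^+$ activations on whichever of fast and slow has the larger index. The recursions below hold up to $o(N)$.

**A single snapshot.** If fast is always preferred, then $U_{t+1}=\beta(K-U_t)^+$ after the first few steps. If slow is always preferred, then $U_{t+2}=\beta^2(K-U_t)^+$. Both maps are contractions, which gives the global attractor. Moreover $U_t<K$, so the policy has load $K$ and zero gap at the index of the preferred state. By (2), its long-run reward per step is $\rho-o(N)$.

**The drifting instance.** Now

$$U_t=\begin{cases}0,&t\equiv1,\\ \beta^2u_{t-2},&t\equiv2,\\ \beta u_{t-1}+\beta^2K,&t\equiv0\end{cases}\pmod3 .$$

For $t\equiv0$ with $t\ge9$, these give in turn

$$U_{t-3}\ge\tfrac9{16}K,\qquad u_{t-3}\le\tfrac7{16}K,\qquad u_{t-1}\ge\tfrac{193}{256}K,\qquad U_t\ge\tfrac{1155}{1024}K .$$

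So for large $N$, at least $K/10$ urgent arms are left passive in expectation at every such time.

Consider the snapshot with $\delta=0$, and let $\rho_0$ be its value. Activating a mass $K/(1+\beta)$ of fast arms and all urgent arms gives a stationary occupancy with load $K$ and zero gap at $\lambda=1/2$. Hence $G(1/2)=\rho_0$. At this price, a passive urgent arm has gap $1/2$. Summing (2) gives

$$V^\pi\le T\rho_0-KT/60+\delta NT+O(N).$$

Tracking the stationary occupancy gives $\mathrm{OPT}\ge T\rho_0-\delta NT-O(\sqrt N\,T+N)$, by Lemma 5.5. Take $\delta\le\min\{10^{-4},B/(4NT)\}$ and apply Remark A.2. ∎

## G Proof of Corollary 5.4

**Lower bound.** A learner is a causal policy, so Theorem 5.2 applies. Its instance has $K\ge N^{2/3}$ for large $N$. Under uniformly random actions and for $t\ge6$, the state added in Remark A.2 has probability at least $(1-p)(1/8-\delta)/2$. Every other state has probability at least $(1-p)p^5/2$. Both exceed $1/200$.

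**Upper bound.** Let $O'(\cdot)$ also hide dependence on $|\mathcal S|$ and $p_{\min}$. Reserve $\lceil N^{2/3}\rceil$ *probe* arms that act uniformly at random and have priority in the budget. For $t>|\mathcal S|+1$, their transitions at time $t-1$ estimate $P_{t-1}$ with expected maximal row error $O'(N^{-1/3})$.

Among single-arm models with the known rewards that satisfy the mixing and margin assumptions, pick one whose distance to this estimate is within $N^{-1/3}$ of the infimum. Let $\hat M_t$ assign it to all real arms. At earlier times, use any model in this class. The true model belongs to the class, so both

$$\mathbb E\sum_td(\hat M_t,M_t)\qquad\text{and}\qquad\mathbb E\sum_td(\hat M_t,\hat M_{t+1})$$

are at most $B+O'(N^{2/3}T+N)$.

Run Algorithm 1 on $(\hat M_t)$, simulating the virtual copies of the probes directly from $\hat M_t$. Conditionally on the probes' trajectories, $(\hat M_t)$ is deterministic and the other arms still follow $(M_t)$. The proof of Lemma 5.5 applies with at most $2\lceil N^{2/3}\rceil$ additional mismatches per step.

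The lower bound on the scores in Appendix D applies to $(\hat M_t)$, and the upper bound on $\mathrm{OPT}$ applies to $(M_t)$. Comparing the two frozen benchmarks by Lemma A.1(d), we get

$$\mathrm{Reg}(T)\le O\big(LB+(NT/L)e^{-c\sigma L}\big)+O'\big(L(N^{2/3}T+N)\big).$$

The block length in Theorem 5.1 depends only on $\varepsilon$, $\sigma$ and $\beta$. Dividing by $NT$ and letting $N,T\to\infty$ completes the proof. ∎
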